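# Resonance Tongues of the Quantized Regressor Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Quantized Regressor (QReg) algorithm is known to diverge on certain exactly periodic inputs, whose frequencies form a null set. This correspondence asks whether divergence survives detuning. For separated tones of fixed amplitudes whose sum crosses a quantizer threshold, QReg is shown to be stable at small stepsize $\mu$ outside $O(\mu)$ neighborhoods of finitely many resonances. An explicit asymptotic stability test is then derived for a strong tone plus a weak tone. It covers four or more taps, almost every strong frequency, and every finite-level monotone quantizer with a threshold inside the swing of the strong tone and none at its peaks. Fix a closed band that avoids certain exceptional frequencies, and any sufficiently small $\mu$. Then the weak-tone frequencies at which some amplitude causes exponential divergence contain a dense open set, yet their measure is only of order $\mu$. The limiting width of each instability tongue is computed.

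## I. INTRODUCTION

Quantized state algorithms save multiplications by quantizing either the regressor or the error in the Least Mean Squares (LMS) update. Sethares and Johnson [1] compared the two choices and found that they tolerate different inputs. This correspondence continues the comparison on the standard exciting signal of adaptive filtering, a sum of sinusoids.

Let $X_k=(u(k),\dots,u(k-n+1))^T$ be the regressor and $\theta_k$ the parameter error. Without noise, the LMS, QReg and Quantized Error (QE) algorithms give, respectively,

$$\theta_{k+1}=\theta_k-\mu X_kX_k^T\theta_k,\tag{1.1}$$
$$\theta_{k+1}=\theta_k-\mu Q(X_k)X_k^T\theta_k,\tag{1.2}$$
$$\theta_{k+1}=\theta_k-\mu X_kQ(X_k^T\theta_k).\tag{1.3}$$

The quantizer $Q$ is nondecreasing, takes finitely many values, and acts entrywise. Its jump points are its *thresholds*.

In (1.1), $\|\theta_k\|$ never increases if $\mu X_k^TX_k\le2$. In (1.3), the increments are bounded for bounded inputs. Only QReg can diverge exponentially at small $\mu$. For a periodic input it does so when the average of $Q(X_k)X_k^T$ has an eigenvalue with negative real part [1], [2]. Later work treats Gaussian inputs [3] and gives averaged stability criteria for general random inputs [4].

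These averaged criteria fix the input and then let $\mu\to0$. A working filter has a fixed stepsize, and tones from independent oscillators are not exactly commensurate. How large, then, is the set of frequencies that destabilize a given filter? To our knowledge this has not been studied.

Some notation is needed. Let $j=\sqrt{-1}$, let $\langle x\rangle$ be the distance from $x$ to $2\pi\mathbb Z$, and let $\bar p=\max(1,|p|)$. Number the taps $i=0,\dots,n-1$ and put $i_0=(n-1)/2$. Let $V_\omega$ be the $n\times2$ matrix with rows $(\cos\omega(i-i_0),\ \sin\omega(i-i_0))$.

For a sum of tones, the regressors lie in the *excited subspace*, spanned by the columns of the corresponding matrices $V_\omega$. The projection of $\theta_k$ on this subspace evolves autonomously and determines the prediction error. QReg is called *stable* if this projection decays exponentially, uniformly in the phases of the tones. It is *unstable* if, for every choice of phases, the projection grows exponentially from some initial error. With $m$ distinct frequencies in $(0,\pi)$ and $n\le2m$, the excited subspace is $\mathbb R^n$, and stability is the exponential stability of [1].

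Section II shows that failure requires near resonance. Section III gives the two-tone test, and Section IV shows that the unstable frequencies are both dense and rare.

Several ingredients are borrowed. The gains in Sections II and III are describing functions [5]. The imbalance (3.3) is a projected form of the quantity that controls the time-varying terms in Glover's analysis of LMS with a sinusoidal reference [6]. Dense families of tongues, and their study by normal forms, are familiar from quasi-periodic Hill equations [7]. Here the coefficients are discontinuous, and the damping comes from rare threshold crossings.

## II. COMPARISON: SPECTRAL RICHNESS

Consider

$$u(k)=\sum_{r=1}^mA_r\cos(\omega_rk+\phi_r),\tag{2.1}$$

with $A_r>0$ and distinct $\omega_r\in(0,\pi)$. Assume that $Q$ has a threshold in $(-\sum A_r,\sum A_r)$. If $n\le2m$, this input persistently excites LMS and QE.

For QReg, average $Q(X_k)X_k^T$ over independent uniform phases. Put $q_A(x)=Q(\sum A_r\cos x_r)$. Since $q_A$ is even in each $x_r$, the average is

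$$M=\sum_rm_rV_{\omega_r}V_{\omega_r}^T,\qquad m_r=A_r\,\mathrm E[q_A(x)\cos x_r].\tag{2.2}$$

If $u'$ denotes the sum of the other tones, then

$$2m_r=\mathrm E\big[\big(Q(u'+A_r\cos x_r)-Q(u'-A_r\cos x_r)\big)A_r\cos x_r\big].$$

The integrand is nonnegative, and the two arguments of $Q$ straddle a threshold with positive probability. Hence $m_r>0$, and $M$ is symmetric and positive definite on the excited subspace. Trouble therefore requires that time averages approach $M$ too slowly, or not at all.

*Theorem 1:* Fix $n$, $Q$, and a compact set of amplitudes and frequencies satisfying the assumptions above. There are $L,C_0,\mu^*>0$ such that QReg is stable at every point of this set for which $\mu<\mu^*$ and

$$\Big\langle\sum_r\ell_r\omega_r\Big\rangle\ge C_0\mu\quad\text{for all }\ell\in\mathbb Z^m,\ 0<\max_r|\ell_r|\le L.\tag{2.3}$$

The $k$-step transition matrix on the excited subspace then has norm at most $Ce^{-c\mu k}$, with uniform constants $C,c>0$.

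*Proof:* See the Appendix.

Thus, for almost every choice of frequencies, spectral richness suffices for QReg once $\mu$ is small enough. The next two sections examine the zones that (2.3) excludes.

## III. COMPARISON: A STRONG TONE AND A WEAK TONE

From now on $n\ge4$ and

$$u(k)=\cos x_k+\epsilon\cos y_k,\qquad x_k=x_0+k\omega,\quad y_k=y_0+k\nu.\tag{3.1}$$

Assume that $Q$ has at least one threshold in $(-1,1)$ and none at $\pm1$. Write the thresholds in $(-1,1)$ as $\cos\alpha_r$, with $0<\alpha_r<\pi$, and let $\Delta_r>0$ be the jumps. Let $c_p$ be the Fourier coefficients of $Q(\cos x)$, and let $\gamma$ be the gain seen by a small added signal:

$$c_p=\sum_r\frac{\Delta_r\sin p\alpha_r}{\pi p}\quad(p\ne0),\qquad\gamma=\sum_r\frac{\Delta_r}{\pi\sin\alpha_r}.\tag{3.2}$$

Fix $\omega\in(0,\pi)$ such that $\sum_{p\ge1}p^{-1.01}/\langle p\omega\rangle<\infty$ and no nonzero integer multiple of $\omega$ equals any $\alpha_r\pm\alpha_{r'}$ modulo $2\pi$. Almost every $\omega$ qualifies, by Lemma 1 of the Appendix. The aliased *harmonics* are $\nu_p=p\omega\bmod2\pi$, $p\in\mathbb Z$.

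The strong tone alone has excitation matrix $M_\omega=c_1V_\omega V_\omega^T$. Let $\Pi$ be the orthogonal projection onto its null space. With $f=(1,-j)^T$ and $a_\nu=V_\nu f$, define

$$Z_\nu(s)=a_\nu^T(sI+M_\omega)^{-1}a_\nu,\qquad\rho(\nu)=a_\nu^T\Pi a_\nu.\tag{3.3}$$

There is no complex conjugation in (3.3). The number $\rho(\nu)$ is the residue of $Z_\nu$ at zero. It equals the difference of the squared norms of the two columns of $\Pi V_\nu$, so it measures an imbalance between the quadrature components of the weak tone.

Since $\rho$ is a trigonometric polynomial with $\rho(0)>0$, it has finitely many zeros in $(0,\pi)$. One of them is $\omega$. Fix a closed interval $J\subset(0,\pi)$ of positive length that contains no zero of $\rho$ and whose endpoints are not harmonics.

The mechanism is, informally, that of a pumped swing. When $\nu$ is near a harmonic, the update of the weak mode contains a term of size $\epsilon$ that rotates at the beat frequency. Its mean is zero, but because of the imbalance its successive values do not commute. This leaves a net effect of size $\epsilon^2$, which competes with the restoring term of size $\gamma\epsilon^2$. The outcome is decided by

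$$\Gamma(\nu)=\sum_{p\in\mathbb Z}c_p^2Z_\nu(s_p),\qquad s_p=\frac{e^{j(p\omega-\nu)}-1}{\mu}.\tag{3.4}$$

Two further sums control the errors:

$$D(\nu)=\sum_{(p,r)\ne(0,0)}\frac{(\bar p\,\bar r)^{-1.01}}{\langle p\omega+r\nu\rangle},\qquad S(\nu)=\mu\sum_p\frac{\bar p^{-2}}{\langle p\omega-\nu\rangle}.\tag{3.5}$$

For small $\mu$ we have $|\Gamma|\le CS\le C\mu D$, and $D$ is finite for almost every $\nu$.

*Theorem 2:* Under the assumptions of this section, there are $\mu_1,C_1>0$ and a function $\chi(\mu)\ge0$, tending to zero with $\mu$, with the following property. For every $K\ge1$ and $\eta>0$ there is $\epsilon_1>0$ such that, if $\mu<\mu_1$, $0<\epsilon<\epsilon_1$, $\nu\in J$ and $\mu D(\nu)<K$, then QReg is

$$\text{stable if }|\Gamma(\nu)|<\gamma-e,\qquad\text{unstable if }|\Gamma(\nu)|>\gamma+e,\tag{3.6}$$

where $e=\eta+\chi(\mu)+C_1\mu S(\nu)$. For the same $\mu$ and $\epsilon$, either conclusion persists on a neighborhood of $\nu$ in $J$.

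*Proof:* See the Appendix.

Since $\epsilon_1$ does not depend on $\mu$, the two small parameters may have any relative size.

## IV. COMPARISON: SIZE OF THE UNSTABLE SET

For each harmonic $\nu_p\in J$, let

$$W_p=\{\sigma\in\mathbb R\setminus\{0\}:\ c_p^2|Z_{\nu_p}(j\sigma)|>\gamma\},\qquad\kappa=\sum_{\nu_p\in J}\operatorname{meas}W_p.\tag{4.1}$$

The $p$th *tongue* is the set $\nu_p-\mu W_p$.

*Theorem 3:* Make the assumptions of Section III.

a) We have $0<\kappa<\infty$, and the union of the tongues has measure $(\kappa+o(1))\mu$ as $\mu\to0$. For every $\delta>0$ there are $\mu_0,\epsilon_0>0$ such that, for each $\mu<\mu_0$, the following holds for all $\nu\in J$ outside a set of measure at most $\delta\mu$. If $\nu$ lies in a tongue, QReg is unstable for every $\epsilon\in(0,\epsilon_0]$. Otherwise it is stable for every such $\epsilon$.

b) There are $\mu_2,C>0$ such that, for each $\mu<\mu_2$, all $\nu\in J$ outside a set of measure at most $C\mu$ give stability for every $\epsilon\in(0,1]$.

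c) There is $\mu_3>0$ such that, for each $\mu<\mu_3$ and each $\epsilon_0>0$, the frequencies $\nu$ that give instability for some $\epsilon\in(0,\epsilon_0]$ contain a dense open subset of $J$.

*Proof:* See the Appendix.

Part a) shows that the order $\mu$ in (2.3) cannot be improved, even at fixed amplitudes. Parts b) and c) show that reducing the stepsize makes the dangerous frequencies rarer but never clears a subband of them. For all but countably many $\nu$, the long-run average of $Q(X_k)X_k^T$ is the matrix (2.2). Its eigenvalues therefore give no warning of this instability.

*Example:* For $Q=\operatorname{sgn}$, we have $\gamma=2/\pi$, and $c_p^2=4/(\pi p)^2$ for odd $p$. Every odd harmonic in $J$ carries a tongue. Since $Z_\nu(j\sigma)-\rho(\nu)/(j\sigma)$ is bounded, the width for large $|p|$ is

$$\frac{4\mu|\rho(\nu_p)|}{\pi p^2}\big(1+O(p^{-2})\big).\tag{4.2}$$

For fixed $\nu\ne\omega$, $\rho(\nu)=\sin n\nu/\sin\nu+O(1/n)$, so the imbalance remains in long filters. For $n=4$, every one of these destabilizing inputs persistently excites LMS and QE.

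## V. CONCLUSION: FURTHER COMPARISONS

Divergence of QReg does not require exact periodicity. Two detuned tones suffice, however fine the quantizer and however small the stepsize. The table collects the results, under the assumptions stated above.

| | LMS | QReg | QE |
|---|---|---|---|
| Nonresonant tones, $n\le2m$, $\mu$ small enough | stable | stable | converges to a ball |
| $\nu\in J$ with exponential divergence for some $\epsilon\le1$, at fixed small $\mu$ | none | contain a dense open set | none |
| Measure of these $\nu$ | $0$ | of order $\mu$ | $0$ |

Three questions remain.

1) The bounds on $\mu$ and $\epsilon$ are not numerical, and the growth found here is slow, of order $\mu\epsilon^2$ per step. How large can $\epsilon$ be before a given tongue closes?

2) For tones of comparable amplitudes, which of the zones excluded by (2.3) contain instability?

3) Does density extend to the zeros of $\rho$ and to the band edges?

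## APPENDIX

Below, $C$ and $c$ denote positive constants that depend only on the fixed data. They never depend on $\mu$, $\epsilon$, $\nu$, $K$, or the phases.

*Proof of Theorem 1:* Let $0<\delta<1$. The law of $\sum A_r\cos x_r$ has no atoms. Sandwiching $Q$ and its small translates between continuous functions, and approximating uniformly, gives trigonometric polynomials $q_\pm$ such that

$$q_-\le q_{A'}\le q_+\ \text{ for all $A'$ near $A$},\qquad\mathrm E(q_+-q_-)\le\delta.$$

Finitely many such neighborhoods cover the compact set. Let $L$ exceed all the degrees.

Entry $(i,i')$ of $Q(X_k)X_k^T$ is $q_A(x)\sum_rA_r\cos(x_r+(i-i')\omega_r)$, evaluated at $x_r=\phi_r+(k-i)\omega_r$. Let $\mu\le\delta$ and $t=\lceil\delta/\mu\rceil$. By (2.3), each nonconstant character of degree at most $L$ has $t$-step average of modulus at most $\pi/(C_0\delta)$. If $C_0$ is large enough in terms of $\delta$, the $t$-step average of $Q(X_k)X_k^T$ is therefore $M+O(\delta)$. Expanding the product gives

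$$\prod_{k<t}\big(I-\mu Q(X_k)X_k^T\big)=I-\mu tM+O(\delta^2).\tag{A.1}$$

The matrix $M$ is continuous in the parameters and has constant rank, so its least positive eigenvalue is bounded below. For a small fixed $\delta$, the compression of (A.1) to the excited subspace has norm at most $1-c\delta$. Iteration proves the theorem. △△△

The next lemma is a case of the summation argument of Stein and Weiss [8].

*Lemma 1:* Let $a_i>0$ have finite sum $A$, and let $\varphi_i(\nu)=\langle r_i\nu+\psi_i\rangle$ with nonzero integers $r_i$. On $[0,2\pi)$,

$$\operatorname{meas}\Big\{\sum_i\frac{a_i}{\varphi_i}>\lambda\Big\}\le\frac4\lambda\sum_ia_i\Big(1+\ln\frac A{a_i}\Big).$$

*Proof:* Each $\varphi_i$ is uniformly distributed on $[0,\pi]$. The set where some $\varphi_i<2a_i/\lambda$ has measure at most $4A/\lambda$. Terms with $\varphi_i>2A/\lambda$ total at most $\lambda/2$. The remaining terms have total integral at most $2\sum a_i\ln(A/a_i)$. Apply Markov's inequality to them. △△△

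Let $S_L$ be the part of $S$ with $|p|>L\ge2$. For small $\mu$ and $K\ge1$, Lemma 1 gives

$$\operatorname{meas}\{\mu D\ge K\}\le\frac{C\mu}K,\qquad\operatorname{meas}\{S_L>\lambda\}\le\frac{C\mu\ln L}{L\lambda}.\tag{A.2}$$

Now consider the strong tone alone. Define

$$X^0(x)=(\cos(x-i\omega))_i,\qquad q(x)=Q(X^0(x)),\qquad F(x)=I-\mu q(x)X^0(x)^T.$$

Write $X_k^0,q_k,F_k$ for their values at $x_k$, and put $\Phi_k(x_0)=F_{k-1}\cdots F_0$. The $p$th Fourier coefficient of $q$ is $c_pv_{p\omega}$, where $v_\alpha=(e^{-j\alpha i})_i$. Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation over a period.

*Lemma 2:* For small $\mu$, $\Phi_k=P+\Psi_k$, where $P(x)$ is a projection onto the range of $\Pi$, $P(x+\omega)F(x)=P(x)$, and

$$\|\Psi_k\|\le Ce^{-c\mu k},\qquad\|P-\Pi\|_{BV}\le C\mu.\tag{A.3}$$

Moreover, as $\mu\to0$,

$$\mu\sum_{k\ge0}\sup_x\|\Psi_k(x)-(I-\mu M_\omega)^k(I-\Pi)\|\to0.\tag{A.4}$$

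*Proof:* Put $\Omega_k=(I-\Pi)\Phi_k$. Since $F\Pi=\Pi$, we have $\Omega_{l+i}(x_0)=\Omega_i(x_l)\Omega_l(x_0)$. Theorem 1 with $m=1$ gives $\|\Omega_k\|\le Ce^{-c\mu k}$. The increments $\Phi_{k+1}-\Phi_k=-\mu q_kX_k^{0T}\Omega_k$ are thus summable. This gives the limit $P$, its algebraic properties, the first bound in (A.3), and

$$P-\Pi=-\mu\sum_{k\ge0}\Pi q_kX_k^{0T}\Omega_k.$$

Write $q_k=\sum_iQ(\cos x_{k-i})\mathbf e_i$, with $\mathbf e_i$ the coordinate vectors, and regroup by $l=k-i$. The finitely many terms with $l<0$ contribute $O(\mu)$ in $BV$ norm. For the others, use

$$\Pi\sum_{i=0}^{n-1}\mathbf e_iX_{l+i}^{0T}=0.\tag{A.5}$$

This holds because each column of the sum is a sinusoid of frequency $\omega$ in $i$. Hence $\Omega_{l+i}$ may be replaced by $\Omega_{l+i}-\Omega_l$, whose $BV$ norm is at most $C\mu\|\Omega_l\|_{BV}$.

Each factor of $\Omega_l$ has variation $O(\mu)$. Changing one factor at a time, and bounding the products on either side of it, gives $\|\Omega_l\|_{BV}\le C(1+\mu l)e^{-c\mu l}$. Summing over $l$ proves the second bound in (A.3).

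Next, $P(x_k)\Psi_k(x_0)=0$, so $\|\Pi\Psi_k\|\le C\mu e^{-c\mu k}$, while $(I-\Pi)\Psi_k=\Omega_k$. Since $\omega/2\pi$ is irrational, (A.1) holds for every $\delta$ once $\mu$ is small. Composing blocks shows that $\Omega_k-(I-\mu M_\omega)^k(I-\Pi)\to0$ uniformly for bounded $\mu k$. The exponential bounds control the remaining $k$, which proves (A.4). △△△

Two classical inequalities will be used [9, ch. 2]. For $t$ points $(x_k,y_k)$ on the torus, let "avg" denote the average over the points. Let "disc" be the supremum, over rectangles, of the absolute difference between the fraction of points and the normalized area. The Erdős–Turán–Koksma inequality states that, for $N\ge1$,

$$\mathrm{disc}\le\frac CN+C\sum_{0<\max(|p|,|r|)\le N}\frac{|\operatorname{avg}e^{j(px_k+ry_k)}|}{\bar p\,\bar r}.$$

The Koksma–Hlawka inequality implies that $\operatorname{avg}h_1(x_k)h_2(y_k)$ differs from the torus mean by at most $C\|h_1\|_{BV}\|h_2\|_{BV}\,\mathrm{disc}$.

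*Proof of Theorem 2:* Here $o(1)$ means a quantity that tends to zero with $\epsilon$ for fixed $K$, uniformly in $\mu$, $\nu$ and the phases. The symbol $\chi$ stands for various functions of $\mu$ alone that tend to zero.

Cut off the sums $D,S,\Gamma$ at $|p|,|r|\le\epsilon^{-2}$. This decreases $D$ and $S$, and changes $\Gamma$ by $o(1)$. It suffices to prove the test for the cut-off sums. They are continuous in $\nu$ where finite, so the neighborhood assertion follows as well.

We compute the transition over a block of $t$ steps, with

$$t=\lceil\epsilon^{-1.6}/\mu\rceil,\qquad h=\mu\epsilon^2t\in[\epsilon^{0.4},2\epsilon^{0.4}].$$

*Step 1: Coordinates.* Put $z_k=y_k-\nu i_0$ and $g_k=(\cos z_k,\sin z_k)^T$. Then $X_k=X_k^0+\epsilon V_\nu g_k$ and $Q(X_k)=q_k+d_k$, where

$$d_k=\sum_ib_{k-i}\mathbf e_i,\qquad b_l=Q(\cos x_l+\epsilon\cos y_l)-Q(\cos x_l).$$

With $P_k=P(x_k)$, define

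$$w_k=V_\nu^TP_k\theta_k,\qquad\xi_k=\epsilon^{-1}(I-P_k)\theta_k,\qquad\zeta_k=g_k^T(w_k+\epsilon V_\nu^T\xi_k).$$

Both $w$ and $\xi$ vanish when $\theta$ is orthogonal to the excited subspace. Conversely, $V_\omega^T\theta=\epsilon V_\omega^T\xi$ and $V_\nu^T\theta=w+\epsilon V_\nu^T\xi$. Stability can therefore be read from $(w,\xi)$.

The matrix $G=V_\nu^T\Pi V_\nu$ is uniformly positive definite on $J$, because $v_{\pm\omega},v_{\pm\nu}$ are independent for $n\ge4$. In particular, every pair $w_0\in\mathbb R^2$, $\xi_0\in\ker P_0$ occurs.

Let $\beta(x)=V_\nu^TP(x+\omega)q(x)$ and $\beta_k=\beta(x_k)$. Equation (1.2) becomes

$$w_{k+1}=w_k-\mu\epsilon\big[\beta_k\zeta_k+V_\nu^TP_{k+1}d_k(\zeta_k+X_k^{0T}\xi_k)\big],\tag{A.6}$$
$$\xi_{k+1}=F_k\xi_k-\mu(I-P_{k+1})\big[q_k\zeta_k+d_k(\zeta_k+X_k^{0T}\xi_k)\big].\tag{A.7}$$

Iterating (A.7),

$$\xi_k=\Psi_k(x_0)\xi_0-\mu\sum_{l=0}^{k-1}\Psi_{k-1-l}(x_{l+1})\big[q_l\zeta_l+d_l(\zeta_l+X_l^{0T}\xi_l)\big].\tag{A.8}$$

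*Step 2: Threshold crossings.* The character $(p,r)$ has average of modulus at most $\pi/(t\langle p\omega+r\nu\rangle)$. Taking $N=\epsilon^{-2}$ in the discrepancy bound gives

$$\mathrm{disc}\le C\epsilon^2+\frac{CK\epsilon^{-0.04}}{\mu t}\le CK\epsilon^{1.56}.\tag{A.9}$$

Now $b_l=0$ unless $x_l$ is within $C\epsilon$ of some $\pm\alpha_r$. In such a strip put $x=\pm(\alpha_r+\epsilon\tau)$. Outside an $O(\epsilon)$ neighborhood of the boundary curves in the $(\tau,y)$ plane,

$$b=\Delta_r\big(1\{\tau\sin\alpha_r<\cos y\}-1\{\tau<0\}\big).$$

The integral of this function in $\tau$ is $\Delta_r\cos y/\sin\alpha_r$. By (A.9), the number of points in any fixed $(\tau,y)$ rectangle, divided by $\epsilon t$, tends to its area over $4\pi^2$. Covering the boundary curves by rectangles of small total area gives

$$\operatorname{avg}|b_l|\le C\epsilon,\qquad\epsilon^{-1}\operatorname{avg}b_le^{jy_l}=\gamma/2+o(1).\tag{A.10}$$

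By equidistribution of the rotation by $\omega$, in any $\lceil1/\mu\rceil$ consecutive steps the fraction of $x_l$ in the strips is at most $C\epsilon+\chi$. Therefore

$$\mu\sum_{l<k}e^{-c\mu(k-l)}\|d_l\|\le C\epsilon+\chi.\tag{A.11}$$

*Step 3: Removal of the first-order term.* By (A.3), and since $v_\nu=e^{-j\nu i_0}V_\nu f$, the Fourier coefficients of $\beta$ satisfy

$$\hat\beta_p=c_pe^{-j\nu i_0}Gf+O\big((\mu+\langle p\omega-\nu\rangle)/\bar p\big).\tag{A.12}$$

Let $R=\lceil\epsilon^{-1.2}\rceil$, and let $\beta^R$ be the Fejér mean of $\beta$, with weights $\lambda_p=(1-|p|/R)_+$. Its $BV$ norm is at most $C$, and $\|\beta-\beta^R\|_{L^1}\le C\ln R/R$. Hence (A.9) gives $\operatorname{avg}\|\beta_k-\beta_k^R\|=\epsilon\,o(1)$. Define

$$B_k=\beta_k^Rg_k^T=\operatorname{Re}\sum_p\lambda_p\hat\beta_p\bar f^Te^{j(px_k-z_k)},$$
$$Y_k=\operatorname{Re}\sum_p\lambda_ps_p^{-1}\hat\beta_p\bar f^Te^{j(px_k-z_k)}.$$

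Then $Y_{k+1}-Y_k=\mu B_k$. The norms of the coefficients of $Y_k$ sum to at most $CKR^{0.01}$.

For $\tilde w_k=(I+\epsilon Y_k)w_k$, equation (A.6) gives exactly

$$\tilde w_{k+1}-\tilde w_k=-\mu\epsilon^2Y_{k+1}B_kw_k-\mu\epsilon(I+\epsilon Y_{k+1})E_k,\tag{A.13}$$

where

$$E_k=(\beta_k-\beta_k^R)g_k^Tw_k+\epsilon\beta_kg_k^TV_\nu^T\xi_k+V_\nu^TP_{k+1}d_k(\zeta_k+X_k^{0T}\xi_k).$$

Let $U=\max_{k\le t}(\|w_k\|+\|\xi_k\|)$. By (A.10), $\operatorname{avg}\|E_k\|\le C\epsilon U$. Summing (A.13) gives

$$\|w_k-w_0\|\le CK\epsilon^{0.38}U\qquad(k\le t).\tag{A.14}$$

By (A.8), (A.11) and (A.14),

$$\|\xi_k\|\le Ce^{-c\mu k}\|\xi_0\|+C\|w_0\|+(\chi+o(1))U.$$

Choose $\mu_1$ small, independently of $K$, and then $\epsilon$ small. It follows that

$$U\le C(\|w_0\|+\|\xi_0\|),\qquad\|\xi_t\|\le C_2\|w_0\|+\tfrac14\|\xi_0\|.\tag{A.15}$$

Normalize $\|w_0\|+\|\xi_0\|=1$. Since $\epsilon\|Y_k\|=h\,o(1)$, equations (A.13) and (A.14) yield

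$$w_t=w_0-h\,(T_1+T_2+T_3+o(1)),$$

where

$$T_1=\operatorname{avg}Y_{k+1}B_kw_0,\qquad T_2=\operatorname{avg}\beta_kg_k^TV_\nu^T\xi_k,$$
$$T_3=\epsilon^{-1}\operatorname{avg}V_\nu^TP_{k+1}d_k(g_k^Tw_0+X_k^{0T}\xi_k).$$

*Step 4: The three averages.* The product $Y_{k+1}B_k$ has frequencies $(p,r)$ with $|p|\le2R$ and $|r|\le2$. Its coefficient norms sum to at most $CKR^{0.01}\ln R$. Each nonconstant character has average at most $CKR^{1.01}/(\mu t)$. The product of these two bounds is $o(1)$, so only the constant term survives. Using $\overline{e^{j(p\omega-\nu)}/s_p}=-1/s_p$, we get

$$T_1=-\tfrac12\operatorname{Re}\sum_p\lambda_p^2s_p^{-1}\,\overline{\hat\beta_p}\,(f^T\hat\beta_p)\,\bar f^Tw_0+o(1).$$

Replacing $\lambda_p^2$ by $1$ for $|p|\le\epsilon^{-2}$ costs at most $CKR^{-0.99}$. Substituting (A.12) then gives

$$T_1=-\tfrac12G\operatorname{Re}\Big[\sum_pc_p^2\frac{\rho(\nu)}{s_p}\bar f\bar f^T\Big]w_0+O(\mu+\mu S)+o(1).\tag{A.16}$$

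For $T_2$, apply (A.4), (A.11) and (A.14) to (A.8):

$$\xi_k=-\mu\sum_{i\ge0}(I-\mu M_\omega)^i(I-\Pi)q_{k-1-i}g_{k-1-i}^Tw_0+O(e^{-c\mu k}+\chi)+o(1).$$

The transient averages to $o(1)$. Replace $\beta_k$ by $V_\nu^T\Pi q_k$, at cost $O(\mu)$. For each $i$, the Koksma–Hlawka inequality replaces the time average by the torus mean, with error at most $C\mu e^{-c\mu i}\,\mathrm{disc}$. Parseval's identity and the geometric series give

$$T_2=-\tfrac12\operatorname{Re}\sum_{p\in\mathbb Z}c_p^2\,V_\nu^T\Pi\bar v_{p\omega}\,(a_\nu^TL_pv_{p\omega})\,\bar f^Tw_0+O(\chi)+o(1),$$

where $L_p=(s_pI+M_\omega)^{-1}(I-\Pi)$. We have $\|L_p\|\le C\min(1,\mu/\langle p\omega-\nu\rangle)$. So the sum may be cut off at cost $o(1)$, and $v_{p\omega}$ may be replaced by $v_\nu$ at total cost $O(\mu)$. Thus

$$T_2=-\tfrac12G\operatorname{Re}\Big[\sum_pc_p^2(a_\nu^TL_pa_\nu)\bar f\bar f^T\Big]w_0+O(\chi)+o(1).\tag{A.17}$$

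In $T_3$, replace $P_{k+1}$ by $\Pi$, at cost $O(\mu)$, and regroup by $l=k-i$. The end terms cost $O(1/(\epsilon t))=o(1)$. By (A.7), $\xi_{l+i}-\xi_l=O(\mu)$. Hence (A.5) and (A.10) show that the part containing $\xi$ is $O(\mu)$. For the other part,

$$\sum_i\mathbf e_ig_{l+i}^T=\operatorname{Re}(e^{jy_l}V_\nu\bar ff^T),\qquad\operatorname{Re}\bar ff^T=I.$$

By (A.10), $T_3=\frac\gamma2Gw_0+O(\mu)+o(1)$.

Since $Z_\nu(s_p)=\rho(\nu)/s_p+a_\nu^TL_pa_\nu$, adding the three terms and undoing the normalization gives

$$w_t=w_0-\tfrac h2(GHw_0+\varpi),\qquad H=\gamma I-\operatorname{Re}(\Gamma\bar f\bar f^T),\tag{A.18}$$

where

$$\|\varpi\|\le(\chi+C\mu S+o(1))(\|w_0\|+\|\xi_0\|).$$

The matrix $H$ is real and symmetric, with eigenvalues $\gamma\pm|\Gamma|$. It does not depend on the phases, so it is the same in every block.

*Step 5: A quadratic form.* By (A.14) and (A.15), each block maps the cone $\|\xi\|\le4C_2\|w\|$ into itself.

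Let $d=\big||\Gamma|-\gamma\big|$, so that $\|Hw\|\ge d\|w\|$. With suitable $\chi$, $C_1$ and $\epsilon_1$, either inequality in (3.6) ensures that, in the cone,

$$\|\varpi\|\le\tfrac12\lambda_{\min}(G)\|Hw_0\|.$$

Also $h\|H\|\le CKh=o(1)$. For $\mathcal V(w)=w^THw$, equation (A.18) now gives

$$\mathcal V(w_t)-\mathcal V(w_0)\le-ch\|Hw_0\|^2\le-chd\,|\mathcal V(w_0)|.$$

If $|\Gamma|>\gamma$, start with $\xi_0=0$ and $\mathcal V(w_0)<0$. Then $-\mathcal V$ grows geometrically from block to block.

If $|\Gamma|<\gamma$, the form $\mathcal V$ is positive definite, so all solutions in the cone decay geometrically. Every state is a difference of two states in the cone with norms at most a constant times its own. Hence all solutions decay uniformly.

The one-step matrices are bounded, so both conclusions extend to the times within blocks. △△△

*Proof of Theorem 3:* We first show that strong harmonics are dense. Put $m_0=\sum_r\Delta_r^2/(2\pi^2)$. For every continuous $2\pi$-periodic $\psi$,

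$$\frac1N\sum_{p=1}^N(pc_p)^2\psi(p\omega)\to\frac{m_0}{2\pi}\int_0^{2\pi}\psi.$$

For characters this follows from (3.2) and the choice of $\omega$. Uniform approximation gives the general case. Consequently every open subinterval of $J$ contains a harmonic $\nu_p$ with

$$(pc_p)^2\ge m_0/2.\tag{A.19}$$

a) Write $W_p(\gamma')$ for the set in (4.1) at level $\gamma'>0$. Since $|Z_\nu(j\sigma)|\le n/|\sigma|$, its measure is at most $2nc_p^2/\gamma'$. Thus $\kappa<\infty$. A harmonic satisfying (A.19) has $\operatorname{meas}W_p>0$, because $\rho(\nu_p)\ne0$. Thus $\kappa>0$.

The tongues with $|p|>L$ have total measure at most $C\mu/L$. The others are disjoint for small $\mu$. This gives the measure of their union.

Let $\Gamma_L$ be the part of (3.4) with $|p|\le L$. The set where $|\Gamma_L|\ge\gamma'$ lies within $O(\mu)$ of the corresponding harmonics. For $\nu_p\in J$, $|p|\le L$ and $\sigma\ne0$,

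$$\Gamma_L(\nu_p-\mu\sigma)\to c_p^2Z_{\nu_p}(j\sigma)\qquad(\mu\to0).$$

The function $|Z_{\nu_p}(j\sigma)|^2$ is rational and vanishes at infinity, so its positive level sets are finite. By dominated convergence, $\{\nu\in J:|\Gamma_L|>\gamma'\}$ differs from

$$\bigcup_{|p|\le L,\ \nu_p\in J}\big(\nu_p-\mu W_p(\gamma')\big)$$

by a set of measure $o(\mu)$. The same holds with $\ge$ in place of $>$.

By dominated convergence again, choose $\eta<\gamma/6$ so that

$$\sum_{\nu_p\in J}\operatorname{meas}\big(W_p(\gamma-3\eta)\setminus W_p(\gamma+3\eta)\big)<\delta/4.$$

By (A.2), choose $K$ and $L$ so that $\mu D<K$ and $|\Gamma-\Gamma_L|\le\eta$ outside a set of measure $\delta\mu/4$. Take $L$ large enough that the tongues with $|p|>L$ also total less than $\delta\mu/4$.

On the remaining set $S\le K$, so $e\le2\eta$ for small $\mu$. For all $\epsilon<\epsilon_1(K,\eta)$, Theorem 2 gives stability where $|\Gamma_L|<\gamma-3\eta$ and instability where $|\Gamma_L|>\gamma+3\eta$. This proves a).

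b) Part a) with $\delta=1$ handles $\epsilon\le\epsilon_0$. For $\epsilon_0\le\epsilon\le1$, apply Theorem 1. Conditions (2.3) with $\ell_2=0$ hold for small $\mu$. Each of the finitely many others excludes a set of $\nu$ of measure at most $2C_0\mu$, independent of $\epsilon$.

c) Fix $\mu$ and an open subinterval of $J$. Choose in it a harmonic $\nu_p$ satisfying (A.19). Near $\nu_p$, the $p$th term of $S$ is $S^*=\mu p^{-2}/|\nu-\nu_p|$. Sufficiently near $\nu_p$, the $p$th term of $\Gamma$ has modulus at least $c_*S^*$, where $c_*=m_0\min_J|\rho|/4$. Hence

$$|\Gamma|\ge c_*S^*-C(S-S^*).$$

Fix $\vartheta\in(0,1)$ with $C\vartheta\le c_*/2$. On the interval $|\nu-\nu_p|<d$, we have $S^*\ge\mu/(p^2d)$. By (A.2), the set where $S_L>\vartheta\mu/(2p^2d)$ has measure less than $d$, provided $L$ is large. This choice of $L$ does not depend on $d$. The finitely many terms of $S-S^*$ with indices of modulus at most $L$ stay bounded as $d\to0$.

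There are therefore points $\nu$ arbitrarily close to $\nu_p$ with $D(\nu)<\infty$ and $S-S^*\le\vartheta S^*$. At these points, with $\eta=1$,

$$|\Gamma|-e\ge(c_*/2-2C_1\mu)S^*-1-\chi(\mu).$$

Take $\mu_3\le\min(\mu_1,c_*/(8C_1))$, which does not depend on the subinterval. For $\mu<\mu_3$, the right side exceeds $\gamma$ once $\nu$ is close enough to $\nu_p$.

Now choose $K>\max(1,\mu D(\nu))$ and $\epsilon<\min(\epsilon_0,\epsilon_1(K,1))$. Theorem 2 gives instability on a neighborhood of $\nu$. Every open subinterval of $J$ thus contains an interval of unstable frequencies. △△△
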